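\documentclass[pra,twocolumn,nofootinbib,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\code}[1]{[\![#1]\!]}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{A Short Proof of the Hamming-Like Bound for Degenerate Stabilizer Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nemec and Tansuwannont showed that a qubit stabilizer code of distance $2t+1$ with $\ell$ independent stabilizers of weight at most $2t$ obeys a strengthened quantum Hamming bound once its length exceeds some threshold $N(\ell,t)$. In this paper, we prove their theorem with one double count and two union bounds. The proof is self-contained, uses no calculus or asymptotics, and gives the explicit threshold $N(\ell,t)=2t\ell+8t^{2}$. As a separate application, we combine the double count with recent results of Zhang and Chen to remove the threshold when $\ell=1$ and at least one qubit is encoded.
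\end{abstract}

\maketitle

\section{Introduction}

Stabilizer codes \cite{Gottesman1997,Calderbank1998} protect quantum information by assigning a measurable syndrome to each error. If distinct correctable errors always receive distinct syndromes, then an $\code{n,k,2t+1}$ code needs at least
\begin{equation}
f_{t}(n)=\sum_{i=0}^{t}3^{i}\binom{n}{i}
\end{equation}
of them, which is the quantum Hamming bound $2^{n-k}\geq f_{t}(n)$. A degenerate code has stabilizers of low weight, and these allow errors to share a syndrome.

Nemec and Tansuwannont \cite[Theorem 1]{NT2023} proved that in a long code such stabilizers cost more than they save. If there are at least $\ell$ independent ones of weight at most $2t$, and $n$ is large enough in terms of $\ell$ and $t$, then
\begin{equation}\label{bound}
k\leq n-\ell-\log_{2}f_{t}(n-2t\ell).
\end{equation}
Their proof derives one bound for each possible number of low-weight generators, and then compares these infinitely many bounds. The comparison rests on seven lemmas and two propositions about the slope, convexity, and extrema of the real function $x-\log_{2}f_{t}(x)$.

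In this paper, we prove Eq.~\eqref{bound} directly, for all $n\geq 2t\ell+8t^{2}$, by counting the pairs of errors that share a syndrome. Any low-weight stabilizers beyond the given $\ell$ appear on both sides of this count and cancel. We therefore never need to know how many there are, and there is no family of bounds to compare. The whole argument is Lemma~\ref{count} and the proof of Theorem~\ref{main}.

\section{Degenerate Codes}

We regard Pauli operators on $n$ qubits modulo phase, so that each is its own inverse. The support of an operator is the set of qubits on which it is not the identity, and its weight is the size of its support. Let $\chi(P,E)=1$ if $P$ and $E$ commute and $\chi(P,E)=-1$ if they anticommute. This sign is multiplicative in each argument.

The stabilizer group $\cS$ of an $\code{n,k,2t+1}$ code consists of $2^{n-k}$ commuting Pauli operators. By the definition of distance, a Pauli operator of weight at most $2t$ commutes with all of $\cS$ if and only if it belongs to $\cS$. The code is degenerate if $\cS$ contains such an operator other than $I$.

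The only other fact needed for the main proof is that, for every Pauli operator $E$,
\begin{equation}\label{orth}
\sum_{P\in\cS}\chi(P,E)=
\begin{cases}
2^{n-k} & \text{if $E$ commutes with $\cS$,}\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
Indeed, in the second case the elements commuting with $E$ form a subgroup of index two.

\section{Quantum Hamming Bound}

The quantum Hamming bound was first obtained for nondegenerate codes \cite{Ekert1996,Knill1997}. Gottesman \cite[Section 7.3]{Gottesman1997} extended it to degenerate stabilizer codes with $t=1,2$ by keeping only the errors that avoid the supports of all low-weight stabilizers. This is also the starting point of \cite{NT2023}, whose bound for $\ell=t=1$ had been conjectured by Nemec \cite{Nemec2023}.

A second line of work uses Delsarte's linear programming method, which Ashikhmin and Litsyn \cite{Ashikhmin1999} applied to prove an asymptotic quantum Hamming bound. Li and Xing \cite{Li2010} used the square of the Lloyd polynomial, expanded by a product formula for Krawtchouk polynomials, to prove the quantum Hamming bound for all codes of fixed distance and large length. Zhang and Chen \cite{Zhang2026} recently expressed the Li--Xing criterion through intersections of Hamming balls and verified it at every admissible length, by a long argument with computer algebra certificates. Grishin and Zabokritskiy \cite{Grishin2026} have since proved stronger bounds for general codes. These bounds apply equally to nondegenerate codes and do not depend on $\ell$.

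Nemec and Tansuwannont suggested that the method of Li and Xing might lower their thresholds, and our proof borrows from both lines of work. From Gottesman we take the idea of discarding supports, though we discard those of the $\ell$ given stabilizers only. Condition~\eqref{criterion} below is the Li--Xing criterion in the form given by Zhang and Chen, so the case $\ell=0$ of Lemma~\ref{count} is not new. We add two observations. When the criterion is applied to the remaining qubits, each term on one side of the count occurs $2^{\ell}$ times. For long codes, the criterion itself follows from union bounds, without evaluating any polynomial.

\section{Proof of the Bound for Degenerate Stabilizer Codes}

Fix $t\geq1$ and a set $Q$ of $m$ qubits. Let $\cB$ be the set of Pauli operators of weight at most $t$ supported in $Q$, and let $V=|\cB|=f_{t}(m)$. For a Pauli operator $P$, define
\begin{align}
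\beta(P)&=\sum_{E\in\cB}\chi(P,E),\\
\gamma(P)&=\left|\left\{(E,F)\in\cB\times\cB: EF=P\right\}\right|.
\end{align}

\begin{lemma}\label{count}
Suppose that
\begin{equation}\label{criterion}
\beta(P)^{2}\geq V\gamma(P)
\end{equation}
for every $P\neq I$ of weight at most $2t$ supported in $Q$. If an $\code{n,k,2t+1}$ stabilizer code has $\ell$ independent stabilizers that act trivially on $Q$, then $2^{n-k}\geq2^{\ell}V$.
\end{lemma}

\begin{proof}
Let $\cT$ be the set of elements of $\cS$ that have weight at most $2t$ and are supported in $Q$. Equation~\eqref{criterion} holds on all of $\cT$, since $\beta(I)=\gamma(I)=V$.

For $E,F\in\cB$, the product $EF$ has weight at most $2t$ and is supported in $Q$, so it commutes with $\cS$ exactly when it lies in $\cT$. By Eq.~\eqref{orth},
\begin{equation}\label{pairs}
\sum_{P\in\cS}\beta(P)^{2}
=\sum_{E,F\in\cB}\sum_{P\in\cS}\chi(P,EF)
=2^{n-k}\sum_{P\in\cT}\gamma(P).
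\end{equation}

Let $\cD$ be the group of order $2^{\ell}$ generated by the given stabilizers. The products $PD$ with $P\in\cT$ and $D\in\cD$ are distinct elements of $\cS$, because $P$ is the part of $PD$ inside $Q$ and $D$ is the part outside. Also $\beta(PD)=\beta(P)$, because $D$ commutes with all of $\cB$. Hence
\begin{equation}\label{copies}
\sum_{P\in\cS}\beta(P)^{2}
\geq2^{\ell}\sum_{P\in\cT}\beta(P)^{2}
\geq2^{\ell}V\sum_{P\in\cT}\gamma(P).
\end{equation}
Now compare Eqs.~\eqref{pairs} and \eqref{copies} and cancel $\sum_{P\in\cT}\gamma(P)$, which is positive since $I\in\cT$.
\end{proof}

When $Q$ is large, most errors in $\cB$ miss the support of a given low-weight operator. This makes $\beta$ large and $\gamma$ small, and yields the theorem of \cite{NT2023} with an explicit threshold.

\begin{theorem}\label{main}
Let $t\geq1$, $\ell\geq0$, and $n\geq 2t\ell+8t^{2}$. If the stabilizer group of an $\code{n,k,2t+1}$ code contains at least $\ell$ independent elements of weight at most $2t$, then
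\begin{equation}
k\leq n-\ell-\log_{2}\!\left(\sum_{i=0}^{t}3^{i}\binom{n-2t\ell}{i}\right).
\end{equation}
\end{theorem}

\begin{proof}
Choose $\ell$ such elements, and a set $Q$ of $m=n-2t\ell\geq8t^{2}$ qubits outside their supports. The weights of the errors in $\cB$ sum to at most $tV$. By symmetry, each qubit of $Q$ is therefore acted on by at most $tV/m\leq V/(8t)$ of these errors.

Let $P\neq I$ be supported in $Q$ with weight at most $2t$. An error that anticommutes with $P$ must act on its support, and at most $2t\cdot V/(8t)=V/4$ errors in $\cB$ do so. Thus
\begin{equation}
\beta(P)\geq V-2\cdot V/4=V/2.
\end{equation}
Next, fix one qubit in the support of $P$. If $EF=P$, then $E$ or $F$ acts on this qubit, and either one determines the other. Thus
\begin{equation}
\gamma(P)\leq2\cdot V/(8t)\leq V/4.
\end{equation}
It follows that $\beta(P)^{2}\geq V^{2}/4\geq V\gamma(P)$, and Lemma~\ref{count} gives $2^{n-k}\geq2^{\ell}f_{t}(n-2t\ell)$.
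\end{proof}

This completes the main proof, and we turn to its consequences. Setting $\ell=1$ gives the bound for arbitrary degenerate stabilizer codes, with the thresholds shown in Table~\ref{thresholds}.

\begin{corollary}\label{degenerate}
For $t\geq1$ and $n\geq8t^{2}+2t$, every degenerate $\code{n,k,2t+1}$ stabilizer code has
\begin{equation}\label{degenbound}
k\leq n-1-\log_{2}f_{t}(n-2t).
\end{equation}
\end{corollary}

\begin{table}[t]
\centering
\begin{tabular}{c|ccccccc}
$t$ & 1 & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
Ref.~\cite{NT2023} & 12 & 60 & 150 & 288 & 470 & 696 & 980\\
$8t^{2}+2t$ & 10 & 36 & 78 & 136 & 210 & 300 & 406
\end{tabular}
\caption{Lengths from which Eq.~\eqref{degenbound} is guaranteed by \cite[Table I]{NT2023} and by Corollary~\ref{degenerate}.}
\label{thresholds}
\end{table}

For $t=1$, the threshold is removed in \cite[Corollary 2]{NT2023} by checking the codes of length below 12. We can replace that check with the quantum Singleton bound \cite[Theorem 2]{Rains1999}: an $\code{n,k,d}$ code with $k\geq1$ has $n-k\geq2(d-1)$, with equality only if it is nondegenerate.

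\begin{corollary}\label{distthree}
Every degenerate $\code{n,k,3}$ stabilizer code with $k\geq1$ has $k\leq n-1-\log_{2}(3n-5)$.
\end{corollary}

\begin{proof}
The Singleton bound gives $2^{n-k}\geq32$, which suffices for $n\leq6$. For $n\geq7$, let $Q$ consist of $n-2$ qubits outside the support of a stabilizer of weight one or two, so that $V=3n-5\geq16$. An operator $P$ of weight one or two on $Q$ anticommutes with at most four errors in $\cB$, and has $\gamma(P)=4$ or $2$, respectively. So again $\beta(P)\geq V-8\geq V/2$ and $\gamma(P)\leq V/4$, and Lemma~\ref{count} applies with $\ell=1$.
\end{proof}

Nemec and Tansuwannont also asked whether Eq.~\eqref{degenbound} holds at every length when $t>1$. Lemma~\ref{count} answers this if we quote two much harder results from the preprint of Zhang and Chen \cite{Zhang2026}, which we use nowhere else:
\begin{enumerate}
\item[(a)] Every $\code{n,k,2t+1}$ code with $k\geq1$ satisfies $2^{n-k}\geq f_{t}(n)$. This is contained in their Theorem 1.
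\item[(b)] If $m\geq6t-1$, then Eq.~\eqref{criterion} holds for every $P$ on $Q$ of weight $s$ with $1\leq s\leq2t$. This is their Eq.~(4), established through their Eqs.~(6) and (14). In their notation $\beta(P)=L_{t}^{(m)}(s)$ and $\gamma(P)=c_{t}(m,s)$.
\end{enumerate}

\begin{corollary}\label{alllengths}
Given (a) and (b), Theorem~\ref{main} holds for all $n\geq2t\ell+6t-1$, and Eq.~\eqref{degenbound} holds for every degenerate $\code{n,k,2t+1}$ stabilizer code with $k\geq1$.
\end{corollary}

\begin{proof}
For the first claim, choose $Q$ as in Theorem~\ref{main} and apply Lemma~\ref{count} and (b). For the second, put $m=n-2t$, which exceeds $2t$ by the Singleton bound. We must show that $2^{n-k}\geq2f_{t}(m)$. By the first claim and Corollary~\ref{distthree}, we may assume that $m\leq6t-2$ and $t\geq2$.

Suppose that $t\geq3$. The last term of $f_{t}(m)$ is $3(m-t+1)/t\leq15$ times the preceding one, so $f_{t}(m)\leq16f_{t-1}(m)$. Counting the errors that act on at most one of $2t$ fixed qubits gives
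\begin{equation}
f_{t}(n)\geq f_{t}(m)+6t\,f_{t-1}(m)\geq2f_{t}(m),
\end{equation}
and (a) finishes this case.

If $t=2$, then $f_{2}(m+4)-2f_{2}(m)=(130+75m-9m^{2})/2$ is positive for $0\leq m\leq9$, and (a) again suffices. For $m=10$, (a) gives $2^{n-k}\geq f_{2}(14)=862$. A power of two this large is at least $1024$, which exceeds $2f_{2}(10)=872$.
\end{proof}

\section{Conclusion}

We have proved the Hamming-like bound of Nemec and Tansuwannont for all $n\geq2t\ell+8t^{2}$ by counting alone. The count also shows why degeneracy does not help a long code. A low-weight stabilizer $P$ makes $\gamma(P)$ pairs of errors share a syndrome, but it commutes with most errors, and the resulting term $\beta(P)^{2}$ in Eq.~\eqref{pairs} pays for all of those pairs.

With the results of Zhang and Chen, no threshold is needed when $\ell=1$ and $k\geq1$. For general $\ell\geq2$, we have not settled the lengths $2t\ell\leq n<2t\ell+6t-1$.

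\appendix

\section*{Appendix}

For comparison, we show that the analytic part of the original proof can also be removed if no explicit threshold is wanted. Nothing above depends on this. The first step is the counting argument of \cite[Section 7.3]{Gottesman1997} and \cite[Lemma 1]{NT2023}.

Set $f_{t}(x)=1$ for integers $x<0$. Take a maximal independent family of stabilizers of weight at most $2t$, and let $r\geq\ell$ be its size. At least $f_{t}(n-2tr)$ errors of weight at most $t$ avoid all of their supports. These errors commute with the family, so at most $2^{n-k-r}$ syndromes are available to them. If two share a syndrome, then by maximality their product is generated by the family. It also avoids the supports of the family, so it is $I$. Hence
\begin{equation}
2^{n-k}\geq2^{r}f_{t}(n-2tr)=2^{n/(2t)}\varphi(n-2tr),
\end{equation}
where $\varphi(x)=2^{-x/(2t)}f_{t}(x)$.

Since $f_{t}$ is a polynomial for $x\geq0$, the sequence $\varphi$ decreases to zero from some integer $x_{0}$ onward, while $\varphi(x)\geq2^{-x_{0}/(2t)}$ for $x\leq x_{0}$. So for all large $m$ we have $\varphi(x)\geq\varphi(m)$ for every integer $x\leq m$. Taking $x=n-2tr$ and $m=n-2t\ell$ gives Eq.~\eqref{bound} for all large $n$.

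This comparison cannot reach the threshold of Theorem~\ref{main} for large $t$. At $r=\ell+\lceil m/(2t)\rceil$ with $m\geq t$, it requires $2^{\lceil m/(2t)\rceil}\geq f_{t}(m)\geq(3m/t)^{t}$, which forces $m$ to be at least of order $t^{2}\log t$.

\begin{thebibliography}{99}

\bibitem{Gottesman1997}
D. Gottesman, \emph{Stabilizer Codes and Quantum Error Correction}, Ph.D. thesis, California Institute of Technology (1997), arXiv:quant-ph/9705052.

\bibitem{Calderbank1998}
A. R. Calderbank, E. M. Rains, P. W. Shor, and N. J. A. Sloane, ``Quantum error correction via codes over GF(4),'' IEEE Trans. Inf. Theory \textbf{44}, 1369 (1998).

\bibitem{NT2023}
A. Nemec and T. Tansuwannont, ``A Hamming-like bound for degenerate stabilizer codes,'' arXiv:2306.00048 (2023).

\bibitem{Ekert1996}
A. Ekert and C. Macchiavello, ``Quantum error correction for communication,'' Phys. Rev. Lett. \textbf{77}, 2585 (1996).

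\bibitem{Knill1997}
E. Knill and R. Laflamme, ``Theory of quantum error-correcting codes,'' Phys. Rev. A \textbf{55}, 900 (1997).

\bibitem{Nemec2023}
A. Nemec, ``Quantum data-syndrome codes: Subsystem and impure code constructions,'' arXiv:2302.01527 (2023).

\bibitem{Ashikhmin1999}
A. Ashikhmin and S. Litsyn, ``Upper bounds on the size of quantum codes,'' IEEE Trans. Inf. Theory \textbf{45}, 1206 (1999).

\bibitem{Li2010}
Z. Li and L. Xing, ``On a problem concerning the quantum Hamming bound for impure quantum codes,'' IEEE Trans. Inf. Theory \textbf{56}, 4731 (2010); see also arXiv:0907.3802.

\bibitem{Zhang2026}
Y.-X. Zhang and J.-L. Chen, ``Degeneracy cannot violate the quantum Hamming bound,'' arXiv:2606.15558 (2026).

\bibitem{Grishin2026}
V. Grishin and A. L. Zabokritskiy, ``The strengthened quantum Hamming bound of Yu, Lai, and Oh,'' arXiv:2610.30088 (2026).

\bibitem{Rains1999}
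E. M. Rains, ``Nonbinary quantum codes,'' IEEE Trans. Inf. Theory \textbf{45}, 1827 (1999).

\end{thebibliography}

\end{document}
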